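# Solving Constrained Heaviside Composite Problems to Global Optimality by Partial IPs: A Sharp Threshold for Ascent Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many binary variables a sequence of partial integer programs needs to reach an exact global maximizer of an affine Heaviside composite optimization problem (A-HSCOP) built from $N$ independent samples. The coefficients have mixed signs, the inner functions are piecewise affine, the constraints may contain Heaviside terms, and the dimension is fixed. Under regularity conditions on the distribution, the threshold is $N^{2/3}$.

We first show that the maximizer is enclosed by a valley, which is itself enclosed by a ridge. Hence, when no constraint binds, no ascent method that changes $o(N^{2/3})$ Heaviside terms per step can reach the maximizer from outside, however it selects these terms. With binding constraints, the same holds for methods that keep them nearly tight.

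We then show that progressive integer programming (PIP) attains the threshold. With $k\gg N^{2/3}$ binary variables it returns an exact global maximizer, provided that the population problem has only one local maximizer above the starting level. Below the threshold it stalls with an optimality gap of about $1/k$. All hypotheses are verified for precision-constrained classification under a single-index model.

## 1 Introduction

We study maximization problems whose objective and constraints are signed sums of indicators of piecewise affine (PA) inequalities. Following Zheng, Liu, Wang and Pang [1], we call them A-HSCOPs. In classification and policy learning, each of $N$ samples contributes a few indicators, so the integer programming (IP) formulation has on the order of $N$ binary variables.

The PIP method of Fang, Liu and Pang [2] assigns binary variables only to the terms that are close to switching at the current point. It fixes the other terms, solves the resulting partial IP, and repeats. In [1] the method is extended to mixed signs, and its limit points are shown to be local maximizers under conditions on those points. In the experiments there, it usually beats a time-limited global solver. Related PIP schemes are successful for complementarity problems [3] and policy learning [4].

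Local optimality cannot explain these observations. If the objective consists of Heaviside terms only, then every feasible point outside finitely many hyperplanes is a local maximizer. The guarantee also ignores the number of binary variables, which is the main parameter of the method. We therefore ask two questions. How many binary variables does PIP need to find the global optimum? Could a better choice of the free terms succeed with fewer?

The closest statistical work is the cube-root theory of Kim and Pollard [5]. We use its scale $N^{-1/3}$, its Gaussian limit and its localization technique. For convex quantile regression, Portnoy and Koenker [6] showed that a band of about $N^{2/3}$ observations determines the exact solution. Mei, Bai and Montanari [7] showed that a smooth empirical risk inherits the critical points of the population risk, while Wang, Díaz and Jiang [8] showed that this can fail for nonsmooth losses. Langevin and smoothing methods escape shallow empirical optima [9, 10], but they aim at approximate population solutions. To our knowledge, no previous work gives a size threshold for partial IPs, or a lower bound valid for all ascent methods.

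### 1.1 Problem formulation and a sketch of the results

Let $\xi^1,\dots,\xi^N$ be independent copies of $\xi$. For $i=0,\dots,I$, let
$$
f_i(x,\xi)\triangleq\sum_{j=1}^{J_i}\psi_{ij}(\xi)\,\mathbf 1_{[0,\infty)}(\phi_{ij}(x,\xi)),\qquad x\in\mathbb R^n .
$$
The weights $\psi_{ij}$ are bounded and of either sign. Each $\phi_{ij}$ is a fixed max–min combination of finitely many affine *pieces* $\ell(x,\xi)=a(\xi)^\top x+\alpha(\xi)$. The slopes are bounded, and we scale them so that $\|a(\xi)\|\le1$. The sample problem is
$$
\begin{array}{ll}
\textbf{maximize}& c(x)+\frac1N\sum_{s=1}^N f_0(x,\xi^s)\\[3pt]
\textbf{subject to}& A_{i\bullet}x-\eta_i+\frac1N\sum_{s=1}^N f_i(x,\xi^s)\ge0,\quad i=1,\dots,I .
\end{array}\tag{1}
$$
The constraints include, as rows with $J_i=0$, the inequalities of a polytope $P$ with nonempty interior. Replacing averages by expectations gives functions $g_0,\dots,g_I$ and the *population problem*, which we assume feasible:
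$$
\textbf{maximize } g_0(x)\quad\textbf{subject to } g_i(x)\ge0,\quad i=1,\dots,I. \tag{2}
$$
The following two assumptions hold throughout, on a compact convex neighborhood $P^+$ of $P$.

**(A1)** $\mathbb P(|\ell(x,\xi)|\le t)\le Ct$ for every piece $\ell$, all $x\in P^+$ and all $t>0$.

**(A2)** Each $g_i$ is twice continuously differentiable.

The lower bounds also use an identifiability condition.

**(A3)** For all $x,y\in P$,
$$\mathbb P\big(\psi_{ij}\phi_{ij}(x,\xi)>0>\psi_{ij}\phi_{ij}(y,\xi)\text{ for some }i,j\big)\ge\kappa\|x-y\|.$$

Here and below, $\kappa$ and $C$ are positive constants independent of $N$, which may change from line to line. The abbreviation "w.h.p." means with probability tending to one as $N\to\infty$.

As in [1], we restore semicontinuity by replacing $\mathbf 1_{[0,\infty)}$ with $\mathbf 1_{(-\varepsilon,\infty)}$ in the terms of negative weight. We denote the resulting problem by $(\mathbf P^\varepsilon)$, its rows by $\hat g_i$, and its objective by $\hat\theta=\hat g_0$. Unless stated otherwise, "feasible" refers to this problem.

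Our results hold simultaneously for all $\varepsilon\in(0,1/N]$, so $\varepsilon$ may depend on the data. By [1, Proposition 2], the optimal value of $(\mathbf P^\varepsilon)$ tends to that of (1) as $\varepsilon\downarrow0$. If (1) attains its supremum, then for small $\varepsilon$ every maximizer of $(\mathbf P^\varepsilon)$ solves (1).

Up to a constant, a term of $(\mathbf P^\varepsilon)$ equals $|\psi|\,\mathbf 1_{[0,\infty)}(\chi(x))/N$, where $\chi=\phi$ if $\psi>0$ and $\chi=-\phi-\varepsilon$ if $\psi<0$. The term is *on* at $x$ if $\chi(x)\ge0$, and *off* otherwise. A *partial IP* at a feasible point $x$ leaves some terms free. The remaining terms that are on at $x$ are constrained to stay on, and those that are off are counted as off.

*PIP with budget $k$*, where $k=O(N)$, frees at most $k$ terms. These include the $\lfloor\kappa_0k\rfloor$ terms with the smallest $|\chi(x)|$, for a fixed $\kappa_0>0$. The quantile rule of [1, Algorithm 3] has this form when each of its nonempty groups contains a fixed fraction of the terms.

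If the partial IP has value larger than $\hat\theta(x)$, then PIP moves to any optimal solution $x^+$. Otherwise it sets $x^+=x$ and stops at this *fixed point*. There are finitely many partial IPs, so every run stops.

Our results are as follows.

- **Barrier.** Any route to the sample maximizer must switch off order $N^{2/3}$ terms in one step, lose order $N^{1/3}$ terms of objective value, or carry order $N^{1/3}$ terms of slack in the binding constraints (Theorem 7).

- **Global optimality.** If $k/N^{2/3}\to\infty$, sampling creates no new traps for PIP. It reaches the exact sample optimum in a fixed neighborhood of a local maximizer of (2) after $O((N/k)^2)$ partial IPs (Theorem 8).

- **Stalling.** If $k=N^{\alpha}$ with $0<\alpha<2/3$, the runs of PIP stop at distance $k^{-1/2+o(1)}$ from the solution, with gap $k^{-1+o(1)}$ (Theorem 10).

- **Classification.** For single-index classification with a precision constraint, PIP above the threshold is globally optimal from every feasible start (Corollary 11).

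Sections 2 and 3 contain the probabilistic and geometric estimates. Section 4 proves the barrier, and Section 5 analyzes PIP. Section 6 gives two extensions, and Section 7 treats classification.

## 2 The Sample Problem: Counting and Fluctuation Estimates

We first relate distances to numbers of terms.

**Lemma 1.** The following hold w.h.p.

**(A)** For all $x\in P^+$ and $t\ge0$, at most $C(Nt+\log N)$ terms satisfy $|\chi(x)|\le t$. Each $\hat g_i$ differs from the corresponding row of (1) by at most $C\log N/N$.

**(B)** Under (A3), for all $x,y\in P$, at least $\kappa N\|x-y\|-C\log N$ terms are on at $x$ and off at $y$.

*Proof.* The events $\{|\ell(x,\xi)|\le t\}$ and those in (A3) are Boolean combinations of boundedly many linear inequalities in the random coefficients. They therefore form Vapnik–Chervonenkis (VC) classes. By the relative deviation inequalities [12, Theorem 5.1], w.h.p. every such event $E$ satisfies
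$$
\tfrac12N\mathbb P(E)-C\log N\le\#\{s:\xi^s\in E\}\le2N\mathbb P(E)+C\log N .
$$
If $|\chi(x)|\le t$, then some piece has $|\ell(x,\xi^s)|\le t+1/N$. So (A1) gives the count in (A). The $\varepsilon$-approximation alters a term at $x$ only if $|\chi(x)|\le1/N$, and thus alters $O(\log N)$ terms at any point. This gives the rest of (A) and, with (A3), statement (B). ∎

The next estimate loses no logarithmic factor at the scale $N^{-1/3}$, which is needed for a sharp threshold.

**Lemma 2.** Fix $\bar x\in P$ and $\delta>0$, and let $\Delta_i=\hat g_i-g_i$. There is $K_1$ such that, for large $N$ and with probability at least $1-\delta$,
$$
|\Delta_i(x)|\le K_1N^{-1/2},\qquad|\Delta_i(y)-\Delta_i(x)|\le\omega(t,\|x-\bar x\|)
$$
for all $i$, all $t>0$ and all $x,y\in P^+$ with $\|x-y\|\le t$. Here
$$
\omega(t,d)\triangleq K_1\left[\sqrt{\frac tN\log\Big(2+\frac{d+N^{-1/3}}t+N^{1/3}t\Big)}+\frac{\log N}N\right].
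$$

*Proof.* By Lemma 1(A) we may take $\varepsilon=0$. The functions $f_i(x,\cdot)$ are bounded weighted sums of indicators from VC classes, so their uniform covering numbers are polynomial. For such a class with envelope $F$, the expected supremum of the centered sample mean is at most $C\|F\|_2/\sqrt N$ [13, Theorem 2.14.1]. This gives the first bound.

The function $\omega$ is increasing in both arguments, and $\omega(1/N,d)=O(\log N/N)$. It thus suffices to treat $t=2^jN^{-1/3}\in[1/N,C]$ with $j\in\mathbb Z$. Cover $P^+$ by grid cubes of side $t$, and choose a point $z\in P^+$ in each.

By (A1), the differences $f_i(x,\cdot)-f_i(z,\cdot)$ with $\|x-z\|\le(\sqrt n+1)t$ vanish outside one event of probability at most $Ct$. Conditioning on this event shows that their covering numbers remain polynomial relative to a constant multiple of its indicator. Hence the supremum of their centered sample means has expectation at most $C\sqrt{t/N}$.

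By Talagrand's inequality [14], for $u\ge1$ this supremum exceeds $C(\sqrt{tu/N}+u/N)$ with probability at most $e^{-u}$. Take
$$
u=K\log\big(2+(\|z-\bar x\|+N^{-1/3})/t+N^{1/3}t\big)=O(\log N).
$$
The failure probabilities sum to at most
$$
C\sum_{j\in\mathbb Z}\sum_{q\ge0}(1+q)^{n-1}(2+q+2^{|j|})^{-K},
$$
which tends to zero as $K\to\infty$. Comparing both $x$ and $y$ with the point $z$ in the cube of $x$ completes the proof. ∎

From now on we work on the events of Lemmas 1 and 2, with $N$ large. The letter $K$ denotes constants that may depend on $\delta$, whereas $\kappa$ and $C$ do not.

**Lemma 3.** Let $k/\log N\to\infty$. There is a radius $\rho=\kappa k/N$ such that w.h.p. every PIP step produces a feasible point $x^+$ with
$$
\hat\theta(x^+)\ge\hat\theta(y)\quad\text{for all feasible }y\text{ with }\|y-x\|\le\rho. \tag{3}
$$
Under (A3), also $\|x^+-x\|\le C_0\rho$ for a constant $C_0$.

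*Proof.* On the feasible set of the partial IP, each of its rows is at most the corresponding $\hat g_i$. By Lemma 1(A), all terms with $|\chi(x)|\le\rho$ are free if $\kappa$ is small. Since $\chi$ is 1-Lipschitz, no other term switches within distance $\rho$ of $x$. The partial IP therefore agrees with $(\mathbf P^\varepsilon)$ on this ball, which proves (3). Only free terms can be switched off, so Lemma 1(B) gives the last claim. ∎

## 3 The Local Model: Lagrangian and Slack

A Fritz John point $\bar x$ of (2), with active set $\mathcal A$, is *nondegenerate* [15] if three conditions hold:

- The Jacobian $G$ of $g_{\mathcal A}$ at $\bar x$ has full row rank.
- The Karush–Kuhn–Tucker multipliers $\mu_i$, $i\in\mathcal A$, are positive.
- The Hessian $H$ of $L\triangleq g_0+\mu^\top g_{\mathcal A}$ at $\bar x$ is nonsingular on $T\triangleq\ker G$.

Such a point is isolated among the Fritz John points. It is a local maximizer exactly when $H$ is negative definite on $T$.

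Fix such a point. Put $R=G^\top(GG^\top)^{-1}$ and $d(x)=\|x-\bar x\|$. Define the *slack* $\hat s$ and the sample Lagrangian $\hat L$ by
$$
\hat s\triangleq\mu^\top\hat g_{\mathcal A},\qquad\hat L\triangleq\hat\theta+\hat s .
$$
At feasible points, $\hat s$ is comparable to $\|\hat g_{\mathcal A}\|_\infty$. If $\mathcal A=\emptyset$, then $T=\mathbb R^n$, $R=0$ and $\hat s=0$.

Let $\mathcal N$ be a small closed ball about $\bar x$, independent of $N$ and $\delta$. We choose it so that a larger concentric ball lies in $P^+$ and the inactive constraints hold strictly there. All auxiliary points below lie in this larger ball.

Taylor's theorem and Lemma 2 give, for $\|y-x\|\le t$ and $d(x)\le d$,
$$
\max\Big\{|\hat L(y)-\hat L(x)|,\ \|\hat g_{\mathcal A}(y)-\hat g_{\mathcal A}(x)-G(y-x)\|_\infty\Big\}\le e(t,d), \tag{4}
$$
where
$$
e(t,d)\triangleq Ct(d+t)+\omega(t,d).
$$
If $Nr/\log N\to\infty$, shrinking $\mathcal N$ makes $e(t,d)/t$ as small as desired, uniformly for $t\ge r$ and $t,d\le\operatorname{diam}\mathcal N$. Fix $\kappa_R>0$ with $\kappa_R\|Rw\|\le\|w\|_\infty$ for all $w$.

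**Lemma 4.** **(A)** Let $d(x)\le d$ and $u\ge0$, and suppose that $\|\hat g_{\mathcal A}(x)-u\|_\infty+e(t,d)\le\kappa_Rt$. Then some feasible $z$ with $\|z-x\|\le t$ satisfies
$$
\hat\theta(z)\ge\hat L(x)-\mu^\top u-Ce(t,d).
$$

**(B)** Let $r\to0$ and $Nr/\log N\to\infty$. Let $x\in\mathcal N$ and $x^+$ be feasible, with $\|x^+-x\|\le C_0r$, and let (3) hold with radius $r$. Then, for a constant $\kappa_1>0$,
$$
\hat s(x^+)\le\max\{\hat s(x)-\kappa_1r,0\}+Ce(r,d(x)),
$$
and the last term is at most $\kappa_1r/2$. In particular, $\hat s(x)\le Ce(r,d(x))$ if $x^+=x$.

**(C)** Let $\bar x$ be a local maximizer, and let $\hat\theta_{\mathcal N}$ be the maximum of $\hat\theta$ over the feasible points of $\mathcal N$. Then $|\hat\theta_{\mathcal N}-\hat L(\bar x)|\le KN^{-2/3}$, and every feasible $y\in\mathcal N$ satisfies
$$
\hat\theta_{\mathcal N}-\hat\theta(y)\ge\kappa\,d(y)^2-KN^{-2/3}.
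$$

*Proof.* (A) Write $e=e(t,d)$ and take $z=x+R(u-\hat g_{\mathcal A}(x)+e\mathbf 1)$. Then $\|z-x\|\le t$. By (4), we have $u\le\hat g_{\mathcal A}(z)\le u+2e\mathbf 1$ and $\hat L(z)\ge\hat L(x)-e$.

(B) We may assume $\mathcal A\ne\emptyset$. Let $\kappa_1=\kappa_R\min_i\mu_i/2$. Apply (A) with $t=r$ and with $u$ the multiple of $\hat g_{\mathcal A}(x)$ for which $\mu^\top u=\max\{\hat s(x)-\kappa_1r,0\}$. Since $\hat\theta(x^+)\ge\hat\theta(z)$,
$$
\hat s(x^+)\le\hat L(x^+)-\hat L(x)+\mu^\top u+Ce(r,d(x)).
$$
Now use (4).

(C) For large $C$, the matrix $H-CG^\top G$ is negative definite. Hence on $\mathcal N$,
$$
L(y)\le L(\bar x)-2\kappa\,d(y)^2+C\|g_{\mathcal A}(y)\|^2 .
$$
If $y$ is feasible and $\mathcal N$ is small, the last term is at most $\hat s(y)+K/N$. Also $C\omega(d,0)\le\kappa d^2+KN^{-2/3}$ for every $d>0$. Therefore
$$
\hat\theta(y)\le\hat L(\bar x)-\kappa\,d(y)^2+KN^{-2/3}.
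$$
Conversely, (A) with $x=\bar x$, $u=0$ and $t=N^{-1/3}$ gives $\hat\theta_{\mathcal N}\ge\hat L(\bar x)-KN^{-2/3}$. ∎

We say that a feasible point $x$ *gains $h$ within $t$* if some feasible $z$ satisfies $\|z-x\|\le t$ and $\hat\theta(z)\ge\hat\theta(x)+h$.

**Lemma 5.** There is $\kappa_2\in(0,1/2)$ such that (A) and (B) hold for every feasible $x\in\mathcal N$, where $d=d(x)$.

**(A)** If $d\ge N^{-1/3}$, $t\le\kappa_2d$ and $\omega(t,d)\le\kappa_2td$, then $x$ gains $\kappa td$ within $t$.

**(B)** If $\bar x$ is not a local maximizer, $d\le\kappa_2t$, $t\le\kappa_2$ and $\omega(t,d)\le\kappa_2t^2$, then $x$ gains $\kappa t^2$ within $t$.

**(C)** Let $Y\subseteq P$ be compact and contain no Fritz John point. If $t$ is below a small constant and $Nt/\log N\to\infty$, then every feasible point in a fixed neighborhood of $Y$ gains $\kappa t$ within $t$.

*Proof.* Consider first a tangential move $y=x+tv/2$, with $v\in T$ a unit vector. By (4), $\|\hat g_{\mathcal A}(y)-\hat g_{\mathcal A}(x)\|_\infty\le e(t,d)$. Fix $\vartheta\in(0,1/2)$. If $\mathcal N$ and $\kappa_2$ are small, then under the hypotheses of (A) or (B), Lemma 4(A) applies at $y$ with $u=\hat g_{\mathcal A}(x)$ and radius $\vartheta t$. Thus $x$ gains, within $t$, at least
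$$
L(y)-L(x)-C\vartheta t(d+t)-C\omega(t,d). \tag{5}
$$

(A) Since $H$ is nonsingular on $T$, there is $\kappa'>0$ with the following property: if $\|G(x-\bar x)\|\le\kappa'd$, then the projection of $\nabla L(x)$ on $T$ has norm at least $\kappa d$. In this case take $v$ along that projection. Then $L(y)-L(x)\ge\kappa td-Ct^2$, and (5) gives the claim when $\vartheta$ and then $\kappa_2$ are small.

Otherwise,
$$
\|\hat g_{\mathcal A}(x)\|\ge\kappa'd-Cd^2-KN^{-1/2}\ge\kappa'd/2,
$$
so $\hat s(x)\ge\kappa_1t$. The choice of $u$ in the proof of Lemma 4(B) then gains $\kappa_1t-Ce(t,d)\ge\kappa td$.

(B) Choose $v\in T$ with $v^\top Hv>0$. Then $L(y)-L(x)\ge\kappa t^2$ for small $\kappa_2$, and (5) applies.

(C) A point of $Y$ that is infeasible for (2) has a neighborhood with no feasible point of $(\mathbf P^\varepsilon)$. At any other point of $Y$, Gordan's theorem gives a unit vector $v$ with $\nabla g_i^\top v>0$ for $i=0$ and all active $i$. Nearby, the step $tv$ raises each of these $\hat g_i$ by at least $\kappa t-\omega(t,C)\ge\kappa t/2$, and the other constraints remain satisfied. Finitely many such neighborhoods cover $Y$. ∎

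## 4 The Barrier for General Ascent Methods

Let $\bar x$ be a nondegenerate local maximizer with $T\ne\{0\}$, and put $\lambda=f_0+\sum_{i\in\mathcal A}\mu_if_i$. We assume that the switching hyperplanes near $\bar x$ have sufficiently varied normals.

**(A4)** There is a finite measure $\pi$ on the unit ball of $\mathbb R^n$ such that, for all $v,w\in T$,
$$
\lim_{t\downarrow0}t^{-1}\,\mathbb E\big[\lambda(\bar x+tv,\xi)-\lambda(\bar x+tw,\xi)\big]^2=\int|a^\top(v-w)|\,\pi(da).
$$
Moreover, $\pi\{a:a^\top v=0\}<\frac12\pi(\mathbb R^n)$ for every nonzero $v\in T$.

### 4.1 The Gaussian limit: moats around the maximizer

Let $W$ be the continuous centered Gaussian field on $T$ with $W(0)=0$ whose increment variances are the integrals in (A4). Put
$$
Z(v)=W(v)+\tfrac12v^\top Hv .
$$
A *moat* is a pair of concentric spheres such that every value of $Z$ on the inner sphere is smaller than every value on the outer sphere.

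We need a moat around the maximizer, whose location depends on the whole field. The proof shows that a field without such a moat can be changed in many distinguishable ways into a field with one, each time at a bounded cost in probability. This form of counting is familiar from percolation theory.

**Proposition 6.** Almost surely, $Z$ has a unique maximizer $\hat v$, and there are $z\in T$ and $0<r<r'\le1$ such that
$$
\|\hat v-z\|<r,\qquad\max_{\|v-z\|=r}Z(v)<\min_{\|v-z\|=r'}Z(v).
$$

*Proof.* Scaling gives $\mathbb E\sup_{\|v\|\le2^j}|W(v)|=C2^{j/2}$. By the Borel–Cantelli lemma, $Z(v)\to-\infty$ as $\|v\|\to\infty$. A continuous Gaussian field with nondegenerate increments almost surely has at most one maximizer [5, Lemma 2.6]. After multiplying $Z$ by a constant, we may assume that $\pi$ is a probability measure.

*Step 1: a function with a moat.* By (A4) and compactness of the unit sphere, there are $\Theta\ge4$ and $b_0>0$ such that
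$$
\pi\{a:|a^\top v|\le2/\Theta\}\le\tfrac12-b_0\quad\text{for all unit }v\in T .
$$
Let $\zeta:\mathbb R\to[0,1]$ be smooth, equal to one for $2\le|u|\le\Theta$, and zero for $|u|\le1$ and for $|u|\ge2\Theta$. The function $p(v)=\int\zeta(a^\top v)\,\pi(da)$ is nonnegative, and
$$
p(v)\ \begin{cases}=0&\text{if }\|v\|\le1,\\ \ge\frac12+b_0&\text{if }\|v\|=\Theta,\\ \le\frac12-b_0&\text{if }\|v\|=\Theta^2.\end{cases} \tag{6}
$$

Let $B$ be Gaussian white noise on $L^2(\pi(da)\,du)$. We may represent the field as $W(v)=B(\iota_v)$, where
$$
\iota_v(a,u)=\mathbf 1\{u<a^\top v\}-\mathbf 1\{u<0\}.
$$
Set $r_j=\Theta^{-2j}$ and
$$
h_{z,j}(a,u)=-r_j^{-1/2}\,\zeta'\big((u-a^\top z)/r_j\big).
$$
The norm of $h_{z,j}$ does not depend on $(z,j)$. Integration in $u$ shows that shifting $B$ by $Mh_{z,j}$ changes $Z(v)$, up to an additive constant, by
$$
-Mr_j^{1/2}\,p\big((v-z)/r_j\big). \tag{7}
$$
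We say that $(z,j)$ is a moat if the spheres about $z$ of radii $\Theta r_j$ and $\Theta^2r_j$ form one.

*Step 2: most scales are moderate at every center.* Fix $K\ge1$ and an integer $m$. Partition the ball of radius $K$ into at most $CK^ne^{Cm}$ cells of diameter at most $r_m$, and choose a point $z$ in each. Define
$$
Y_{z,j}=r_j^{-1/2}\sup_{\|v-z\|\le\Theta^2r_j}|W(v)-W(z)|+|B(h_{z,j})| .
$$
By scaling, $\mathbb EY_{z,j}\le C$. The sum $\sum_{j=1}^mY_{z,j}$ is a supremum of Gaussian variables $B(\sum_jw_j)$ with
$$
|w_j(a,u)|\le Cr_j^{-1/2}\,\mathbf 1\{|u-a^\top z|\le\Theta^2r_j\}.
$$
Thus $|\langle w_i,w_j\rangle|\le C\Theta^{-|i-j|}$, and these variables have variance at most $Cm$. Gaussian concentration [16] gives, for large $M_1$,
$$
\mathbb P\Big(\sum_{j=1}^mY_{z,j}>M_1m/2\Big)\le\exp(-\kappa M_1^2m).
$$
Choose $M_1$, independent of $m$, large enough for a union bound over the cells. Then, with probability tending to one as $m\to\infty$, every center $z$ has at least $m/2$ indices $j\le m$ with $Y_{z,j}\le M_1$.

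*Step 3: creating moats.* Let $E_{z,j}$ be the event that $\hat v$ lies in the cell of $z$, that none of $(z,1),\dots,(z,m)$ is a moat, and that $Y_{z,j}\le M_1$. On this event,
$$
|Z(v)-Z(z)|\le(M_1+CK)r_j^{1/2}\quad\text{for }\|v-z\|\le\Theta^2r_j .
$$
Fix $M>(M_1+CK)/b_0$, and let $E'_{z,j}$ be the translate of $E_{z,j}$ by $Mh_{z,j}$. By (6) and (7), the shift has three properties:

- It makes $(z,j)$ a moat.
- It preserves the unique maximizer, since $p\ge0$ and $\|\hat v-z\|\le r_j$.
- It creates no moat $(z,j')$ with $j<j'\le m$, since those spheres lie within distance $r_j$ of $z$.

On $E'_{z,j}$, the maximizer therefore determines $z$, and $j$ is the largest index up to $m$ of a moat about $z$. So the events $E'_{z,j}$ are disjoint. The Cameron–Martin formula [16] gives
$$
\mathbb P(E'_{z,j})=\mathbb E\Big[\mathbf 1_{E_{z,j}}\exp\big(-MB(h_{z,j})-\tfrac12M^2\|h_{z,j}\|^2\big)\Big]\ge q\,\mathbb P(E_{z,j}),
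$$
where $q>0$ does not depend on $m$. Hence $\sum_{z,j}\mathbb P(E_{z,j})\le1/q$.

By Step 2, the probability that $\|\hat v\|\le K$ and the asserted moat does not exist is at most $2/(qm)+o(1)$. Let $m\to\infty$, and then $K\to\infty$. ∎

### 4.2 The barrier in the sample problem

**Theorem 7.** Assume (A1)–(A4). For every $\delta>0$ there are $K_0,b>0$ such that the following holds, for large $N$, with probability at least $1-\delta$.

Let $x^0,\dots,x^m$ be any feasible sequence with $d(x^0)>K_0N^{-1/3}$ that ends at a maximizer of $(\mathbf P^\varepsilon)$ over $\mathcal N$. Then at least one of the following occurs.

**(i)** A single step switches off at least $bN^{2/3}$ terms.

**(ii)** $\hat\theta(x^q)\le\hat\theta(x^p)-bN^{-2/3}$ for some $p<q$.

**(iii)** $\hat s(x^p)\ge bN^{-2/3}$ for some $p$ with $d(x^p)\le K_0N^{-1/3}$.

*Proof.* For $v\in T$, let
$$
Z_N(v)=N^{2/3}\big[\hat L(\bar x+N^{-1/3}v)-\hat L(\bar x)\big].
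$$
By Lemma 1(A), we may set $\varepsilon=0$ here at a uniform cost of $o(1)$.

As in [5], $Z_N$ converges in distribution to $Z$ in the supremum norm on each ball. Indeed, its mean tends to $\frac12v^\top Hv$. Its centered summands are $O(N^{-1/3})$, so (A4) and the Lindeberg theorem give the finite-dimensional limits. Lemma 2 gives asymptotic equicontinuity.

Let $\mathcal B$ be the ball of radius $K_0$ in $T$. For $h\in(0,1)$, let $\mathcal O_h$ consist of the bounded functions $F$ on $\mathcal B$ for which some $z,r,r'$ satisfy $r+2h<r'$, $\|z\|+r'+h<K_0/2$, and
$$
\sup_{|\,\|v-z\|-r\,|\le h}F+3h<\inf_{|\,\|v-z\|-r'\,|\le h}F,\qquad\sup_{\|v-z\|\ge r}F+h<\sup_{\mathcal B}F. \tag{8}
$$
This set is open. By Proposition 6 and continuity, $\mathbb P(Z\in\mathcal O_h)$ is arbitrarily close to one when $K_0$ is large and then $h$ is small. By the portmanteau theorem, the same holds for $Z_N$ when $N$ is large. We work on this event. By Lemma 4(C), we may also assume $d(x^m)\le K_0N^{-1/3}$.

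Take $b\le h$ small, and suppose that (i) and (iii) fail. By Lemma 1(B), all steps are shorter than $hN^{-1/3}$. Consider the longest final segment of the sequence on which $d\le K_0N^{-1/3}$.

A point $x$ of this segment has $\|\hat g_{\mathcal A}(x)\|\le CN^{-2/3}$. By Lemma 2 and Taylor's theorem, $\|G(x-\bar x)\|\le KN^{-1/2}$. Let $v(x)$ be the projection of $N^{1/3}(x-\bar x)$ on $T$. Since $e(KN^{-1/2},K_0N^{-1/3})=o(N^{-2/3})$, estimate (4) gives
$$
N^{2/3}\big[\hat L(x)-\hat L(\bar x)\big]=Z_N(v(x))+o(1). \tag{9}
$$

For each $v\in\mathcal B$, apply Lemma 4(A) at $\bar x+N^{-1/3}v$ with $u=0$ and $t=KN^{-1/2}$. This yields
$$
N^{2/3}\big[\hat\theta_{\mathcal N}-\hat L(\bar x)\big]\ge\sup_{\mathcal B}Z_N-o(1).
$$
Since $\hat L(x^m)\ge\hat\theta_{\mathcal N}$, relation (9) and the second inequality in (8) imply $\|v(x^m)-z\|<r$.

The projected segment starts outside the ball of radius $K_0/2$ and has steps shorter than $h$. It therefore visits the outer shell in (8) at some index $p$, and the inner shell at a later index $q$. By (8), (9) and the failure of (iii),
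$$
\hat\theta(x^q)\le\hat L(x^q)\le\hat L(x^p)-(3h-o(1))N^{-2/3}\le\hat\theta(x^p)-hN^{-2/3}.
$$
This is (ii). ∎

The sequence in Theorem 7 may be chosen with full knowledge of the sample. If no constraint binds, then (iii) is impossible. In that case the theorem rules out every scheme of partial IPs with $o(N^{2/3})$ free terms, whether the subproblems are solved exactly or stopped early. It also rules out local branching [11] with radius $o(N^{2/3})$, and variants of these methods that tolerate a loss of $o(N^{1/3})$ terms.

When $\mathcal A\ne\emptyset$, alternative (iii) cannot be deleted. Let $\hat x$ maximize over $\mathcal N$, and let $r\to0$ with $Nr/\log N\to\infty$. Consider the points $\hat x+jrR\mathbf 1$ as $j$ decreases from $\lfloor\kappa/r\rfloor$ to $0$. By (4) they form a feasible ascent sequence, and by Lemma 1(A) each step switches $O(Nr)$ terms. This route through the interior, however, is constructed from $\hat x$ itself.

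## 5 The PIP Method for the A-HSCOP

### 5.1 Above the threshold: exact optimality

The next theorem needs only (A1) and (A2).

**Theorem 8.** Let PIP have budget $k$, with $k/\log N\to\infty$.

**(A)** The largest distance from a fixed point of PIP to the set of Fritz John points of (2) tends to zero in probability.

**(B)** Let $k/N^{2/3}\to\infty$, and suppose that all Fritz John points with $g_0\ge\theta_0$ are nondegenerate. Then w.h.p. every run with $\hat\theta(x^0)\ge\theta_0$ stops after $O((N/k)^2)$ partial IPs. Its last iterate maximizes $(\mathbf P^\varepsilon)$ over the ball $\mathcal N$ of one of the local maximizers among these points. If there is only one such local maximizer, the last iterate is a global maximizer of $(\mathbf P^\varepsilon)$.

**(C)** If $\bar x$ is nondegenerate and $T=\{0\}$, then w.h.p. every fixed point in $\mathcal N$ maximizes $(\mathbf P^\varepsilon)$ over $\mathcal N$.

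*Proof.* (A) Apply Lemma 5(C) to the set of points of $P$ at distance at least a given constant from the Fritz John points, and use (3).

(B) There are finitely many Fritz John points with $g_0\ge\theta_0$. We apply Section 3 at each of them. Let $r$ be the minimum of $\rho$ and a small constant, so that $N^{1/3}r\to\infty$. Every iterate $x$ satisfies $g_0(x)\ge\theta_0-o(1)$ and falls into one of four cases.

1. It lies in none of the balls $\mathcal N$. Apply Lemma 5(C) to $\{y\in P:g_0(y)\ge\theta_0\}$ with the interiors of the balls removed. Then $x$ gains $\kappa r$ within $r$.

2. It lies in a ball, with $d=d(x)\ge\kappa_2r$. Take $t=\kappa_2^2r$. Since $N^{1/3}t\to\infty$, we have $\omega(t,d)/(td)\to0$ uniformly for $d\ge t$. By Lemma 5(A), $x$ gains $\kappa r^2$.

3. It lies within $\kappa_2r$ of a center that is not a local maximizer. By Lemma 5(B) with $t=r$, it gains $\kappa r^2$.

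4. It lies within $\kappa_2r$ of a local maximizer $\bar x$. By Lemma 4(C), the maximizers over $\mathcal N$ are within $KN^{-1/3}$ of $\bar x$, and hence within $r$ of $x$. By (3), $\hat\theta(x^+)\ge\hat\theta_{\mathcal N}$.

The objective is bounded, so by (3) cases 1–3 occur $O(r^{-2})$ times. They cannot occur at the last iterate. Since the objective increases strictly, case 4 occurs at most twice for each local maximizer. At the last iterate we have $x^+=x$, so this iterate maximizes over $\mathcal N$.

Finally, a global maximizer of $(\mathbf P^\varepsilon)$ is itself a fixed point of value at least $\theta_0$. It therefore falls under case 4. If there is only one local maximizer, then $\hat\theta_{\mathcal N}$ is the global optimal value.

(C) Let $r=\min\{\rho,N^{-1/3}\}$. Let $x\in\mathcal N$ be a fixed point, and let $y$ maximize over $\mathcal N$. By (3) and Lemma 4(C), each is optimal within distance $r$ of itself. Lemma 4(B) bounds both slacks by $Ce(r,d)$, where $d$ is the radius of $\mathcal N$.

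The matrix $G$ is invertible. If $t=\|x-y\|\ge r$, then (4) gives $\kappa t\le Ce(t,d)$, which is false for small $\mathcal N$. Hence $\|x-y\|<r$, and $\hat\theta(x)\ge\hat\theta(y)$. ∎

If (2) has a unique global maximizer and it is nondegenerate, the last statement of (B) applies for every $\theta_0$ sufficiently close to the optimal value. A feasible start of fixed accuracy is then enough, whatever the rest of the landscape looks like. Part (C) shows that a solution determined by its active constraints alone is an exception to the $N^{2/3}$ threshold.

### 5.2 Below the threshold: where the runs stop

For PIP itself, we can replace (A4) by a condition that allows the normals to lie in a few subspaces.

**(A5)** $\mathbb E[\lambda(x,\xi)-\lambda(y,\xi)]^2\ge\kappa\|x-y\|$ for all $x,y\in\mathcal N$.

Let $\bar x$ be a nondegenerate local maximizer. Suppose that $k\ge N^\alpha$ for some $\alpha>0$, and that
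$$
\Lambda\triangleq N/k^{3/2}\to\infty .
$$
Fix $\gamma_0\in(0,\alpha/10)$, and put
$$
\tau=\Lambda^{-\gamma_0},\qquad D=k^{-1/2},\qquad\sigma=\rho D\asymp\sqrt k/N .
$$
Then $\rho\asymp D/\Lambda$, $N^{-1/3}=D\Lambda^{-1/3}$, $D\le\tau^5$ and $\log N/N=o(\tau^4\sigma)$. It follows that
$$
e(h\rho,2\tau^2D)\le K\sigma\big(h\tau^2+\sqrt{h\log\Lambda}\big)\quad\text{for }\tau^3\le h\le C\tau^{-3}. \tag{10}
$$

The quantity $\sigma$ is the size of the noise over one step. We show that a run which keeps moving must gain nearly $\sigma$ per step, and that near $\bar x$ the objective cannot supply this much. The main tool says that many neighboring maxima are unlikely to be nearly tied.

**Lemma 9.** Assume (A5). For every integer $p\ge1$ there are an integer $m$ and $\vartheta>0$ with the following property. Let $Q_1,\dots,Q_m\subseteq\mathcal N$ be deterministic convex sets of diameter at most $\vartheta\rho$. Suppose that they contain points $q_l$ with $\rho/2\le\|q_l-q_{l'}\|\le C\rho$ for $l\ne l'$. Let $S_l=\sup_{Q_l}\hat L$, computed with $\varepsilon=0$. Then
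$$
\mathbb P\Big(\max_l|S_l-S_1|\le2\tau\sigma\Big)\le C\tau^p+e^{-\kappa N}.
$$

*Proof.* For each $\xi$, the function $\lambda(\cdot,\xi)$ takes at most $V=2^{\sum_iJ_i}$ values. Let $m=V^p$.

Call a sample *cutting* if one of its pieces vanishes somewhere on some $Q_l$. By (A1), this has probability at most $Cm\vartheta\rho$. Condition on which samples are cutting and on their values. Except with probability $e^{-\kappa N}$, at least $N/2$ samples are noncutting. These are conditionally independent and identically distributed.

For a noncutting sample, $\lambda(\cdot,\xi)$ is constant on each $Q_l$. Thus $(N(S_l-S_1))_l$ is a fixed vector plus a sum of independent copies of
$$
u=\big(\lambda(q_l,\xi)-\lambda(q_1,\xi)\big)_{l=1}^m,
$$
where $\xi$ is conditioned to be noncutting. The vector $u$ is bounded and has at most $V$ distinct coordinates. By (A1) and (A5), for small $\vartheta$,
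$$
\mathbb P(u\ne0)\le C\rho,\qquad\mathbb E(u_l-u_{l'})^2\ge\kappa\rho\quad(l\ne l'). \tag{11}
$$

We claim that $\mathbb E[uu^\top]$ has $p$ eigenvalues of size at least $\kappa\rho$. Consider the compact set of vectors that have the same bound as $u$ and at most $V$ distinct coordinates. On it, consider the measures $\varpi$ of mass at most $C$ with $\int(u_l-u_{l'})^2\,d\varpi\ge\kappa$ for all $l\ne l'$. This family is weakly compact. By (11), it contains $\rho^{-1}$ times the law of $u$ restricted to $u\ne0$.

For such a measure, choose a basis $u^1,\dots,u^r$ of the span of its support from within the support. The map $l\mapsto(u^1_l,\dots,u^r_l)$ is injective, since otherwise two coordinates would agree on the whole support. Hence $m\le V^r$, so $r\ge p$. The $p$-th largest eigenvalue of $\int uu^\top d\varpi$ is therefore positive. It is continuous in $\varpi$, and compactness proves the claim.

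Project $u$ on the span of the top $p$ eigenvectors, and let $\varphi$ be the characteristic function of the projection. If $u'$ is an independent copy of $u$, then for small $w$ in this subspace,
$$
|\varphi(w)|^2=\mathbb E\cos\big(w^\top(u-u')\big)\le1-\mathbb P(u'=0)\,\mathbb E[1-\cos(w^\top u)]\le1-\kappa\rho\|w\|^2 .
$$
Esseen's inequality [17, Lemma 7.17] states that a random vector $S\in\mathbb R^p$ lies in any given ball of radius $t$ with probability at most
$$
Ct^p\int_{\|w\|\le1/t}\big|\mathbb Ee^{\mathrm iw^\top S}\big|\,dw .
$$
Apply it to the projected sum, with $t=2\sqrt m\,N\tau\sigma\asymp\tau\sqrt k\to\infty$. The integrand is at most $e^{-\kappa k\|w\|^2}$, so the bound is $Ct^pk^{-p/2}\le C\tau^p$. ∎

**Theorem 10.** Assume (A1)–(A3) and (A5), with $\bar x$ and $k$ as above. There are a fixed ball $\mathcal N_0$ about $\bar x$ and $\kappa_3>0$ with the following property. For all $\gamma,\delta>0$ and large $N$, with probability at least $1-\delta$, every run of PIP from a feasible $x^0\in\mathcal N_0$ with
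$$
d(x^0)\ge k^{-1/2},\qquad\hat s(x^0)\le\kappa_3\,d(x^0)
$$
stops at a point $x^\infty\in\mathcal N$ satisfying
$$
\frac{\Lambda^{-\gamma}}{\sqrt k}\le d(x^\infty)\le K\sqrt{\frac{\log\Lambda}k},\qquad\frac{\Lambda^{-\gamma}}k\le\hat\theta_{\mathcal N}-\hat\theta(x^\infty)\le K\,\frac{\log\Lambda}k .
$$

The start may depend on the data. The slack condition is vacuous when no constraint binds. Otherwise it excludes approaches through the interior such as the one after Theorem 7.

*Proof.* Take $\gamma_0<\min\{\alpha/10,\gamma/5\}$, and let $\mathcal Z=\{x:d(x)\le\tau^2D\}$.

*Step 1: the slack is small in $\mathcal Z$.* Steps have length at most $C_0\rho=o(1)$, and the objective increases. By Lemma 4(C), the run stays in $\mathcal N$ if $\mathcal N_0$ is small.

By Lemma 4(B), the slack is at most $\kappa_1\rho$ after $\lceil2\kappa_3d(x^0)/(\kappa_1\rho)\rceil$ steps, and it remains so. For small $\kappa_3$, these steps cover a distance of at most $d(x^0)/2$, so they do not reach $\mathcal Z$. Applying Lemma 4(B) once more, with (10), we obtain
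$$
\hat s(x^\nu)\le K\sigma\sqrt{\log\Lambda}=o(\tau^3\rho)\quad\text{for every iterate }x^\nu\in\mathcal Z. \tag{12}
$$

*Step 2: any $2m$ consecutive iterates in $\mathcal Z$ increase the objective by at least $\tau\sigma$.* Here $m$ and $\vartheta$ come from Lemma 9 with $p>2n/\gamma_0$, and we take $\vartheta\le1/8$.

Suppose that the claim fails. Let $y_1,\dots,y_m$ be every other one of these iterates, beginning with the first. Their mutual distances are at most $C\rho$. They also exceed $\rho$, by (3), because $\hat\theta(y_{l'})>\hat\theta(y_l^+)$ for $l'>l$. By (4), (10) and (12),
$$
\|G(y_l-y_1)\|=o(\tau^3\rho).
$$

Partition $T$ into grid cubes of diameter $\vartheta\rho$, and take a grid of mesh $\tau^3\rho$ in $T^\perp$. One grid point $w\in T^\perp$ is within $C\tau^3\rho$ of the normal components of all the $y_l-\bar x$. Let $Q_l$ be the cube containing the tangential component of $y_l-\bar x$, translated by $\bar x+w$. These sets satisfy the conditions of Lemma 9.

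By (10), $e(C\tau^3\rho,2\tau^2D)=o(\tau\sigma)$. Setting $\varepsilon=0$ also changes $\hat L$ by only $o(\tau\sigma)$. Since $y_l$ is within $C\tau^3\rho$ of $Q_l$,
$$
S_l\ge\hat L(y_l)-o(\tau\sigma)\ge\hat\theta(y_1)-o(\tau\sigma).
$$

Conversely, every $x\in Q_l$ has $\|\hat g_{\mathcal A}(x)\|\le C\tau^3\rho$, by (4) and (12). Lemma 4(A), with $u=0$ and $t=C\tau^3\rho$, gives a feasible point within $\rho$ of $y_l$ whose value is at least $\hat L(x)-o(\tau\sigma)$. By (3),
$$
S_l\le\hat\theta(y_l^+)+o(\tau\sigma)\le\hat\theta(y_1)+\tau\sigma+o(\tau\sigma).
$$

Thus $\max_l|S_l-S_1|\le2\tau\sigma$. The grids allow at most $C(D/(\tau^3\rho))^n\le C\Lambda^{2n}$ such tuples. By Lemma 9, the probability that any of them has this property is at most
$$
C\Lambda^{2n}\big(\Lambda^{-\gamma_0p}+e^{-\kappa N}\big)\to0 .
$$
So the claim holds w.h.p. for all runs at once.

*Step 3: the lower bounds.* Suppose that a run reaches $d\le\tau^2D/2$. Since $\tau^{-3}\rho=o(\tau^2D)$, its preceding $\lceil\tau^{-3}\rceil$ steps lie in $\mathcal Z$. By Step 2, they increase the objective by at least $\kappa\tau^{-2}\sigma$. By (4), (10) and (12), the increase is at most
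$$
K\sigma\big(\tau^{-1}+\tau^{-3/2}\sqrt{\log\Lambda}\big)=o(\tau^{-2}\sigma),
$$
a contradiction. Hence $d(x^\infty)>\tau^2D/2$. Since $N^{-2/3}=\Lambda^{-2/3}/k$, Lemma 4(C) gives a gap of at least $\kappa\tau^4/k$.

*Step 4: the upper bounds.* If $d=yD$ with $y\ge1$, then $\omega(\rho,d)\le K\sigma\sqrt{\log(y\Lambda)}$ and $\rho d=y\sigma$. Thus Lemma 5(A) applies with $t=\rho$ whenever $y\ge K\sqrt{\log\Lambda}$. A fixed point must therefore satisfy
$$
d(x^\infty)\le d_*\triangleq KD\sqrt{\log\Lambda}.
$$
By (4) and Lemma 4(B),
$$
\hat\theta(x^\infty)\ge\hat L(\bar x)-e(d_*,0)-Ce(\rho,d_*)\ge\hat L(\bar x)-Kd_*^2 .
$$
Lemma 4(C) completes the proof. ∎

Measured in samples, the gap is about $N/k$. It decreases to about $N^{1/3}$ as $k$ approaches $N^{2/3}$, and it is zero above the threshold.

## 6 Extensions: the M-HSCOP and the Decomposition

The multiplicative problem (M-HSCOP) of [1, Section 5] contains products $\mathbf 1_{[0,\infty)}(\phi)\,\mathbf 1_{(0,\infty)}(\varphi)$. In its $\varepsilon$-approximation, each inner function $\chi$ is 1-Lipschitz and within $2\varepsilon$ of $\pm\min\{\phi,\varphi\}$. Our proofs use the approximation only through Lemma 1 and the Lipschitz property, and the proof of Lemma 1 is unchanged. All results therefore hold for this problem, with $\min\{\phi,\varphi\}$ as the inner function in the assumptions.

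The decomposed algorithm of [1] examines all tuples of affine pieces that are active at $x$ up to a fixed positive tolerance. Suppose that the slopes of the convex and concave parts are bounded and that the proximal weight is zero. For each $y$ within a small fixed distance of $x$, one of these tuples is active at $y$, and its decomposed problem is exact at $y$. The proof of Lemma 3 applies to this decomposed problem.

Hence a feasible point that none of these partial IPs improves is optimal within a radius of order $k/N$. This is the only property of fixed points used in Theorem 8, so its conclusions about fixed points hold here too.

## 7 A Case Study: Precision-Constrained Classification

Let $\xi=(X_0,X,Y)$, with features $X_0\in\mathbb R$ and $X\in\mathbb R^{n-1}$, where $n\ge2$, and label $Y\in\{0,1\}$. We assume the following.

- The vector $X$ has a density and compact support.
- The conditional density $p(u\mid X)$ of $X_0$ is positive, and both $p$ and $\partial_up$ are jointly continuous.
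- We have $\mathbb P(Y=1\mid X_0,X)=F(X_0+w_*^\top X)$, where $F$ is a continuously differentiable bijection from $\mathbb R$ onto $(0,1)$ with $F'>0$.

The algorithm does not know $F$. With $a=(X,1)$, the classifier $x$ predicts label one when $X_0+a^\top x\ge0$. Maximizing accuracy subject to precision at least $\beta\in(1/2,1)$ is the mixed-signed problem
$$
\begin{array}{ll}
\underset{x\in P}{\textbf{maximize}}&\frac1N\sum_s(2Y^s-1)\,\mathbf 1_{[0,\infty)}(X_0^s+(a^s)^\top x)\\[3pt]
\textbf{subject to}&\frac1N\sum_s(Y^s-\beta)\,\mathbf 1_{[0,\infty)}(X_0^s+(a^s)^\top x)\ge0 .
\end{array}\tag{13}
$$
W.h.p. every $x\in P$ predicts label one for some sample, so the precision is defined.

Put $x_q=(w_*,-F^{-1}(q))$. We assume that the interior of $P$ contains $x_q$ for all $q\in[1/2,\beta]$. We also assume that the population precision $\beta_0$ of the Bayes classifier $x_{1/2}$ differs from $\beta$. The objective of (13) takes finitely many values, and we take $\varepsilon\le1/N$ small enough that $(\mathbf P^\varepsilon)$ has the same optimal value.

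**Corollary 11.** The population version of (13) has exactly one Fritz John point $\bar x$, and the following hold w.h.p.

**(A)** If $k/N^{2/3}\to\infty$, then PIP returns a global maximizer of (13) from every feasible start, after $O((N/k)^2)$ partial IPs.

**(B)** If $N^\alpha\le k=o(N^{2/3})$, then PIP misses the global optimum from every start allowed in Theorem 10, with the gap stated there.

**(C)** If $\beta<\beta_0$ and $k=o(N^{2/3})$, then no feasible ascent sequence that switches off at most $k$ terms per step reaches a global maximizer from outside a fixed neighborhood of $\bar x$. If $\beta>\beta_0$, the same holds for sequences whose precision slack is uniformly $o(N^{-2/3})$.

*Proof.* Let $\Phi_q(x)=\mathbb E[(Y-q)\mathbf 1\{X_0+a^\top x\ge0\}]$. Then $g_0=2\Phi_{1/2}$, the precision row is $\Phi_\beta$, and
$$
\nabla\Phi_q(x)=\mathbb E\Big[\big(F(F^{-1}(q)+a^\top(x_q-x))-q\big)\,p(-a^\top x\mid X)\,a\Big]. \tag{14}
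$$
As in Manski's identification argument [18], monotonicity of $F$ gives
$$
\nabla\Phi_q(x)^\top(x_q-x)>0\quad\text{for }x\ne x_q .
$$

At a Fritz John point $x$, the multipliers combine $g_0$ and $\Phi_\beta$ into a nonnegative multiple of some $\Phi_q$ with $q\in[1/2,\beta]$. Take the inner product of the stationarity equation with $x_q-x$. Every active inequality of $P$ with a positive multiplier contributes a positive amount, since $x_q$ is interior. Hence these multipliers vanish, and $x=x_q$.

Write $\eta=F(X_0+w_*^\top X)$. The function
$$
q\mapsto\Phi_\beta(x_q)=\mathbb E[(\eta-\beta)\mathbf 1\{\eta\ge q\}]
$$
is continuous and strictly increasing on $[1/2,\beta]$, and it is positive at $q=\beta$. Feasibility and complementarity thus leave a single value $\bar q$. If $\beta<\beta_0$, then $\bar q=1/2$ and the constraint is inactive. If $\beta>\beta_0$, then $\bar q$ is the root in $(1/2,\beta)$ and the multiplier $\mu$ is positive.

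By (14), the last coordinate of $\nabla\Phi_\beta(\bar x)$ is nonzero, and
$$
H=-(2+\mu)\,F'(F^{-1}(\bar q))\,\mathbb E\big[p(-a^\top\bar x\mid X)\,aa^\top\big]
$$
is negative definite. Here $\mu=0$ in the inactive case. So $\bar x$ is a nondegenerate maximizer, with $\dim T\ge n-1\ge1$.

Assumptions (A1) and (A2) follow from the regularity of $p$ and $F$. Two classifiers $x,y\in P$ disagree with probability at least $\kappa\,\mathbb E|a^\top(x-y)|\ge\kappa\|x-y\|$. On the region of disagreement, both labels have conditional probability bounded away from zero. This gives (A3).

Since $\lambda=(2+\mu)(Y-\bar q)\mathbf 1\{X_0+a^\top x\ge0\}$, the same bound gives (A5). The limit in (A4) equals
$$
(2+\mu)^2\,\bar q(1-\bar q)\,\mathbb E\big[p(-a^\top\bar x\mid X)\,|a^\top(v-w)|\big].
$$
Because $X$ has a density, the corresponding measure $\pi$ gives zero mass to every hyperplane through the origin.

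Theorem 8(B) now gives (A). Applied with $k=N$, it also shows that w.h.p. all global maximizers of $(\mathbf P^\varepsilon)$ lie in $\mathcal N$. Statements (B) and (C) follow from Theorems 10 and 7. ∎

The score-based multiclass models of [1], and its tree models with fixed leaf labels, also have the form studied here. Suppose that the class-conditional densities are twice continuously differentiable with compact support. Suppose also that, throughout $P^+$, the hyperplanes defining each class region or leaf have linearly independent normals in feature space. Then (A1) holds, and an affine change of variables taking each region to a fixed orthant (times a Euclidean space) gives (A2).

Theorem 8 thus applies to these models, with nondegeneracy understood after the scale invariance of the parameters has been removed. Theorem 10 applies under (A3) and (A5). We do not claim (A4) for them. In a tree, for example, each switching hyperplane involves the parameters of only one node.

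## 8 Summary

We have identified $N^{2/3}$ as the number of binary variables at which partial IPs become capable of solving a regular sample A-HSCOP exactly. Above this size, PIP has no traps other than those of the population problem. Below it, PIP stalls with a gap of about $1/k$. When the switching normals are sufficiently varied and no constraint binds, a moat around the maximizer stops every other ascent method as well. In that setting, the rule by which PIP selects its binary variables is optimal in order.

The results are asymptotic in $N$ for fixed dimension. With binding constraints, the lower bounds restrict the slack, and for general ascent sequences such a restriction is necessary. The dependence on the dimension, and the power of general ascent methods for trees and multiclass models, remain open.
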